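# Sharp Finite Element Convergence Rates for the $L^2$-TV Regularized Model of Linear Inverse Problems with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L^2$-TV regularized model of a linear inverse problem on a convex polygon is discretized by continuous finite elements of degree $k$. For a forward operator with a $C^{k+1}$ kernel and fixed positive regularization parameters, the $L^2$ discretization error is shown to be $O(h^{3k/(2k+2)})$ for every datum, without assumptions on the primal or dual solution. For piecewise affine elements, this raises the known order for the model from $h^{1/4}$ to $h^{3/4}$. A matching lower bound is proved when the solution has a kink along a curve and the meshes are quasi-uniform and transversal to that curve. For the Gaussian kernel and uniformly refined meshes, the order is exact on an open and dense subset of the data with nonconstant solution. Under the usual source condition, with a fixed ratio of the two regularization parameters, the mesh enters the total error bound as an additional noise of size $h^{3k/(k+1)}$.

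**Keywords:** Linear inverse problem, Total variation, Finite element method, Convergence rate, Lower bound, Prescribed curvature.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, $A$ a bounded linear operator on $L^2(\Omega)$, and $g\in L^2(\Omega)$. The equation
$$Au=g \tag{1.1}$$
is ill-posed when $A$ is smoothing. Chavent and Kunisch [14] regularized it by minimizing
$$E(u):=\frac12\|Au-g\|_2^2+\frac\beta2\|u\|_2^2+\alpha\|Du\|,\qquad \alpha,\beta>0, \tag{1.2}$$
over $BV(\Omega)$. Here $\|\cdot\|_p$ is the norm of $L^p(\Omega)$ and $\|Du\|$ is the isotropic total variation (TV) of $u$ in $\Omega$.

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming triangulations with maximal diameter $h$. Let $\mathcal S^k(\mathcal T_h)$ be the space of continuous piecewise polynomials of degree at most $k$, where $k\ge1$. We write $u^*$ and $u_h^*$ for the minimizers of $E$ in $BV(\Omega)$ and in $\mathcal S^k(\mathcal T_h)$. Our standing assumption is
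$$Rg(A^*)\subset C^{k+1}(\bar\Omega). \tag{1.3}$$
It holds for every Fredholm equation of the first kind with a kernel in $C^{k+1}(\bar\Omega\times\bar\Omega)$.

Tian and Yuan [20] studied the case $k=1$, solved the discrete problem by an accelerated primal-dual scheme based on [12], and tested it with Gaussian kernels. Following Wang and Lucier [21] and Bartels [3], they proved $\|u_h^*-u^*\|_2^2\le ch^{\gamma/(\gamma+1)}$ for $u^*\in \mathrm{Lip}(\gamma,L^2(\Omega))$, $0<\gamma\le1$. The $L^2$ order is therefore at best $h^{1/4}$. For an exact solution $u^\dagger$ satisfying a source condition, and noise level $\delta$, they obtained
$$\|u_h^*-u^\dagger\|_2^2\le c\Big(\frac{(\delta+\beta)^2}{\beta}+\frac{\alpha+\beta+\|A\|}{\beta}\,h^{\gamma/(\gamma+1)}\Big). \tag{1.4}$$
Even for $\gamma=1$, this bound is $O(\delta)$ only if $h=O(\delta^4)$.

Better rates are known for TV denoising under additional conditions. The $L^2$ order $h^{1/2}$ holds when a TV diminishing interpolation is available [6]. It also holds for Crouzeix–Raviart elements when there is a Lipschitz dual solution [4, 13]; see [5] for less regular dual solutions. Nearly linear convergence was obtained in [7] for certain piecewise constant solutions, using meshes graded towards the jumps. We know of no earlier general estimate beyond $h^{1/2}$ for isotropic TV on quasi-uniform planar meshes.

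This paper determines the order of convergence for (1.2) under (1.3).

1. For all $\alpha,\beta>0$ and $g\in L^2(\Omega)$, there is a constant $c$, depending on these data, such that (Theorem 5.1)
$$\|u_h^*-u^*\|_2\le c\,h^{\frac{3k}{2k+2}},\qquad E(u_h^*)-E(u^*)\le c\,h^{\frac{3k}{k+1}}. \tag{1.5}$$

2. Both orders are exact if $u^*$ leaves a plateau with nonzero slope along a curve, and the meshes are quasi-uniform and transversal to this curve. Suppose that $Rg(A^*)$ is dense in $C(\bar\Omega)$, as for the Gaussian kernel, and that the meshes are uniformly refined. Then the orders are exact on an open and dense subset of the data with nonconstant $u^*$ (Theorem 5.2).

3. Under the source condition and with $\alpha/\beta$ fixed, (1.4) improves to (Theorem 5.3)
$$\|u_h^*-u^\dagger\|_2^2\le c\,\frac{\big(\delta+\beta+h^{3k/(k+1)}\big)^2}{\beta}. \tag{1.6}$$
For $k=1$, the accuracy $\delta^{1/2}$ is thus reached with $O(\delta^{-4/3})$ unknowns. The bound (1.4) calls for a number of order at least $\delta^{-8}$.

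The exponent comes from a balance at the edge of a plateau. Rounding off the kink there over a width $\varepsilon$ costs an energy of order $\varepsilon^3$. Inside this layer, the gradient of a finite element function is tilted by an angle of order $(h/\varepsilon)^k$, which costs $\varepsilon(h/\varepsilon)^{2k}$. The two costs agree for $\varepsilon=h^{k/(k+1)}$. A related balance for finite differences at an oblique jump was found by Caillaud and Chambolle [10]. The quadratic cost of a tilt also appears in Glowinski's analysis of Bingham flow [16].

To prove (1.5) for every datum, we need more than the known Lipschitz continuity of the solution [11, 19] and the existence of plateaus [17]. We embed every level curve in a smooth foliation by curves of prescribed curvature. This device is borrowed from the study of stable minimal surfaces [1, 8]. The second variation of level curves was used for TV regularization in [15] under a nondegeneracy condition, which our upper bounds do not require. The passage to (1.6) uses the Bregman distance argument of Burger and Osher [9].

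Section 2 collects known facts and reduces (1.2) to a denoising problem with smooth data. Section 3 describes the level curves of its solution. Section 4 proves upper and lower approximation bounds, from which the error estimates are derived in Section 5. Section 6 gives conclusions.

## 2 Preliminary

The $L^2(\Omega)$ scalar product is $(\cdot,\cdot)$, and $\nu$ is the outer normal of $\Omega$. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of $h$ and of the auxiliary width $\varepsilon$. We write $a\asymp b$ if also $b\lesssim a$. Statements about $\mathcal T_h$ are meant for sufficiently small $h$. We set
$$\varepsilon_h:=h^{k/(k+1)},\qquad\text{so that}\qquad h\le\varepsilon_h,\quad h^k=\varepsilon_h^{k+1}.$$

For $\lambda>0$ and $f\in L^2(\Omega)$, let $R_\lambda(f)$ be the minimizer of
$$J(v):=\lambda\|Dv\|+\tfrac12\|v-f\|_2^2 .$$
Being a proximal map, $R_\lambda$ is monotone and nonexpansive on $L^2(\Omega)$.

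**Theorem 2.1** ([2]; see also [17, Section 2]). *Let $f\in L^\infty(\Omega)$ and $u=R_\lambda(f)$. Then $\|u\|_\infty\le\|f\|_\infty$ and $\lambda\|Du\|=(f-u,u)$. There is a vector field $p$ with $|p|\le1$ such that*
$$\lambda\int_\Omega p\cdot\nabla v\,dx=(f-u,v)\qquad\text{for all Lipschitz functions }v. \tag{2.1}$$
*For every $t\in\mathbb R$, the sets $\{u>t\}$ and $\{u\ge t\}$ minimize*
$$G_t(F):=\lambda\operatorname{Per}(F;\Omega)+\int_F(t-f)\,dx,\qquad F\subset\Omega .$$

With $u=R_\lambda(f)$, define the *excess*
$$X(v):=\|Dv\|-\lambda^{-1}(f-u,v).$$
It is nonnegative, subadditive and invariant under the addition of constants, and $X(u)=0$. For Lipschitz $v$ it equals $\int_\Omega(|\nabla v|-p\cdot\nabla v)\,dx$. Expanding the square gives
$$J(v)-J(u)=\lambda X(v)+\tfrac12\|v-u\|_2^2 . \tag{2.2}$$

**Lemma 2.1.** *Let $\lambda=\alpha/\beta$, $w\in L^2(\Omega)$, $f=A^*w$ and $u=R_\lambda(f)$. Up to an additive constant,*
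$$E(v)=\tfrac12\|Av-g+\beta w\|_2^2+\alpha X(v)+\tfrac\beta2\|v-u\|_2^2 . \tag{2.3}$$
*The map $\Psi(w):=\beta w+AR_\lambda(A^*w)$ is a homeomorphism of $L^2(\Omega)$. If $g=\Psi(w)$, then $u^*=u$.*

*Proof.* The difference between $E(v)$ and $\frac12\|Av-g+\beta w\|_2^2+\beta J(v)$ does not depend on $v$, so (2.3) follows from (2.2). The map $\Psi$ is Lipschitz and strongly monotone, hence bijective with a Lipschitz inverse. If $g=\Psi(w)$, the three nonnegative terms in (2.3) vanish at $v=u$. □

By (1.3) and the closed graph theorem, $A^*:L^2(\Omega)\to C^{k+1}(\bar\Omega)$ is bounded. Thus $u^*$ solves a denoising problem with smooth data, however rough $g$ is.

We also need the planar regularity theory for almost minimal sets. For a set $F$ of finite perimeter, $\partial F$ denotes the closed support of its perimeter measure.

**Theorem 2.2** ([18, Chapters 21, 26 and 28]). *Let $O\subset\mathbb R^2$ be open, and suppose that*
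$$\operatorname{Per}(F;O)\le \operatorname{Per}(F';O)+\Lambda|F\triangle F'|\qquad\text{whenever }F\triangle F'\Subset O .$$
*Then $\partial F\cap O$ is a one-dimensional $C^1$ submanifold, with $F$ on exactly one side. If sets $F_n$ with the same property converge to $F$ in $L^1(O)$, then $\partial F_n\to\partial F$ locally in the Hausdorff sense. Moreover, each point of $\partial F\cap O$ has a neighborhood in which, for large $n$, the $\partial F_n$ are graphs converging in $C^1$ to $\partial F$.*

## 3 Level Curves of the Solution

In Sections 3 and 4 we fix $\lambda>0$ and $f\in C^{k+1}(\bar\Omega)$, extend $f$ to $\mathbb R^2$ with the same regularity, and put $u=R_\lambda(f)$. Constants may depend on $f$ and $\lambda$.

### 3.1 Regularity and Compactness

We call $F\subset\Omega$ a *$\Lambda$-minimizer* if
$$\operatorname{Per}(F;\Omega)\le\operatorname{Per}(F';\Omega)+\Lambda|F\triangle F'|\qquad\text{for all }F'\subset\Omega.$$
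Its boundary $\partial F\subset\bar\Omega$ refers to the perimeter relative to $\Omega$.

**Lemma 3.1.** *The boundary of a $\Lambda$-minimizer is a finite disjoint union of simple $C^1$ curves. Each is either a closed curve in $\Omega$, or an arc that meets $\partial\Omega$ exactly at its end points and does so orthogonally. The distance of these curves from the vertices of $\Omega$ is bounded below in terms of $\Lambda$ and $\Omega$. If $\Lambda$-minimizers $F_n$ converge to $F$ in $L^1(\Omega)$, then for large $n$ the components of $\partial F_n$ correspond to those of $\partial F$ and converge to them in $C^1$.*

*Proof.* Theorem 2.2 applies in $\Omega$, and the first variation shows that the curvature is bounded by $\Lambda$. Near an interior point of a side, the theorem applies to the union of $F$ and its mirror image. At a boundary point of this symmetric set on the axis, the inner normal is invariant under the reflection. The curve therefore meets the side orthogonally.

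Place a vertex with angle $2\vartheta<\pi$ at the origin, and let $e$ be the unit vector along its bisector. Every $x\in\bar\Omega$ satisfies
$$x\cdot e\ge|x|\cos\vartheta,\qquad \operatorname{dist}(x,\partial\Omega)\le|x|\sin\vartheta .$$
Suppose that $z\in\partial F\cap\Omega$ and that $d=|z|$ is small. If the curve through $z$ could be followed inside $\Omega$ for a length $\ell$ in both directions, to points $x_\pm$, the curvature bound would give
$$2(\ell-d-\Lambda\ell^2)\cos\vartheta\le(x_++x_-)\cdot e\le 2d+\Lambda\ell^2 .$$
This fails for $\ell=(2+2/\cos\vartheta)d$ and small $d$. Hence the curve has an end point $y\in\partial\Omega$ with $|y|\le cd$.

Fix a small $\ell_0>0$. Follow the curve from $y$ until it has length $\ell_0$ or returns to $\partial\Omega$. Let $\ell$ be the length of this arc and $x$ the point reached. Join $x$ to a nearest point of $\partial\Omega$ by a segment, and return to $y$ by the shorter path along $\partial\Omega$. The points with odd winding number form a set of area at most $c\ell^2$. Taking the symmetric difference of $F$ with this set removes the arc from the boundary and adds at most the segment. Thus
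$$\ell\le\operatorname{dist}(x,\partial\Omega)+c\Lambda\ell^2 .$$
If $x\in\partial\Omega$, this is impossible for small $\ell_0$. Otherwise it gives $\ell_0\le(\ell_0+cd)\sin\vartheta+c\Lambda\ell_0^2$, which bounds $d$ from below.

It follows that $\partial F$ is a compact one-dimensional manifold with boundary. The convergence statement follows by covering it with finitely many of the neighborhoods in Theorem 2.2, using reflection at the end points. □

The sets $\{u>t\}$ and $\{u\ge t\}$ are $\Lambda$-minimizers with $\Lambda=2\|f\|_\infty/\lambda$. A component $\Gamma$ of the boundary of such a set is called a *level curve* with level $t$. We orient it by the normal $n$ pointing into the set and put $\kappa=\operatorname{div}_\Gamma n$. The first variation of $G_t$ gives
$$\lambda\kappa=t-f\qquad\text{on }\Gamma . \tag{3.1}$$
In the arc length parameter, (3.1) is an ordinary differential system for the position and the tangent angle, with a $C^{k+1}$ right-hand side.

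**Lemma 3.2.** *Two level curves that meet coincide, and have the same orientation and level. Every sequence of level curves has a subsequence converging in $C^1$ to a level curve, together with the orientations and levels. In particular, the union $\Sigma$ of all level curves is compact.*

*Proof.* Let the two curves bound sets $F'\subset F$ with levels $t'\ge t$. At a common point their normals agree. Comparing them as graphs over the tangent, one-sidedly at an end point, gives $\kappa'\le\kappa$. Hence $t'=t$ by (3.1), and the curves coincide by uniqueness for the differential system.

A bounded sequence of levels has a subsequence that is constant, strictly decreasing or strictly increasing, with limit $t$. Along a further subsequence, the corresponding sets converge in $L^1$ to $\{u>t\}$ or $\{u\ge t\}$. Now apply Lemma 3.1. □

### 3.2 Foliations and Kinks

The linearization of (3.1) for a normal displacement $\psi n$ and a change $\dot t$ of the level is
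$$L\psi:=-\lambda\psi''+(\partial_nf-\lambda\kappa^2)\psi=\dot t, \tag{3.2}$$
where primes denote arc length derivatives. We equip $L$ with periodic conditions on a closed curve and Neumann conditions on an arc. Its first eigenvalue is denoted by $\mu(\Gamma)$. Since the sides of $\Omega$ are straight, the quadratic form of $L$ is the second variation of $G_t$. Therefore $\mu(\Gamma)\ge0$.

**Lemma 3.3.** *Every level curve $\Gamma$ has a relatively open neighborhood $\mathcal N\subset\bar\Omega$, called a tube, whose closure is $C^{k+1}$-diffeomorphic to $\Gamma\times[-r,r]$. Denote the second coordinate by $\sigma$, and put $\Gamma_s=\{\sigma=s\}$ and $P=\nabla\sigma/|\nabla\sigma|$. Then $\Gamma_0=\Gamma$, and there is $T\in C^{k+1}[-r,r]$ with the following properties.*

*(a) $\lambda\operatorname{div}P=T(\sigma)-f$ in $\mathcal N$, and $P\cdot\nu=0$ on $\mathcal N\cap\partial\Omega$. Moreover, $T'(0)$ is a positive multiple of $\mu(\Gamma)$.*

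*(b) Every level curve meeting $\mathcal N$ is some $\Gamma_s$, with normal $P$ and level $T(s)$.*

*(c) $u=U(\sigma)$ in $\mathcal N$ for a nondecreasing Lipschitz function $U$. On $K:=\operatorname{supp}U'$ we have $U=T$. Moreover, $0\in K$, and $U'=T'1_K$ has bounded variation.*

*Proof.* We first show that a solution $\psi\not\equiv0$ of (3.2), with constant $\dot t$ and the stated boundary conditions, has no zero. Let $\psi_1>0$ be the first eigenfunction. Then
$$\mu(\Gamma)\int_\Gamma\psi\psi_1=\dot t\int_\Gamma\psi_1 . \tag{3.3}$$
If $\mu(\Gamma)=0$, then $\dot t=0$ and $\psi$ is a multiple of $\psi_1$. If $\mu(\Gamma)>0$, then $\dot t\ne0$, say $\dot t>0$. Testing with the negative part of $\psi$ gives $\psi\ge0$. At a zero we would have $\psi'=0$ and $\psi''=-\dot t/\lambda<0$, which is impossible.

(a) We construct nearby solutions of (3.1) by shooting. If $\Gamma$ is an arc, move its initial point by $s$ along the side, in the direction $n$, and start orthogonally with level $t$. Requiring an orthogonal arrival at the side containing the other end point gives one equation for $(s,t)$. If $\Gamma$ is closed, start at offset $s$ on a fixed normal line, with angle $b$ and level $t$. Requiring a return to the same point and angle after one turn gives two equations for $(s,b,t)$. These equations are of class $C^{k+1}$.

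An element of the kernel of their linearization gives a solution of (3.2), with its boundary conditions, whose initial value is $\dot s$. If $\dot s=0$, this solution has a zero and so vanishes identically. Then $\dot t=0$, and also $\dot b=0$ in the closed case. The implicit function theorem yields a locally unique $C^{k+1}$ family of solutions $\Gamma_s$, with levels $T(s)$.

The normal velocity of this family at $s=0$ has initial value $1$, and hence is positive everywhere. The curves $\Gamma_s$ therefore foliate a neighborhood of $\Gamma$. Their curvature equals $\operatorname{div}P$, and the last assertion of (a) follows from (3.3).

(b) By Lemma 3.2, level curves that approach a point of $\Gamma$ converge to $\Gamma$, together with their orientations and levels. They solve the shooting equations, so they eventually belong to the family. This proves (b) after reducing $r$.

(c) By (b), all boundary curves of $\{u>t\}$ in $\mathcal N$ have the orientation $P$, so there is at most one. Hence $\{u>t\}\cap\mathcal N$ is empty, equal to $\mathcal N$, or of the form $\{\sigma>s\}$. This shows that $u=U(\sigma)$ with $U$ nondecreasing. A jump of $U$ would give one curve several levels, so $U$ is continuous.

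The curve $\Gamma_s$ is a level curve exactly when $U$ is not constant near $s$, that is, when $s\in K$. In that case $U(s)=T(s)$. Since $U$ is locally constant off $K$, it is Lipschitz and $U'=T'1_K$ almost everywhere.

All but at most two components $(s_1,s_2)$ of $(-r,r)\setminus K$ have both end points in $K$. For these, $T(s_1)=T(s_2)$, so $T'$ has a zero in $(s_1,s_2)$. The variation of $T'1_{(s_1,s_2)}$ is then at most $3\|T''\|_\infty(s_2-s_1)$. Summing over the components proves (c). □

Since $u$ is locally constant off $\Sigma$, Lemma 3.3 shows in particular that $u$ is Lipschitz on $\bar\Omega$.

**Definition 3.1.** A level curve $\Gamma$ is a *kink* if $\mu(\Gamma)>0$ and $u$ is constant on one side of $\Gamma$ in some tube. A kink is *curved* if it is not a straight segment.

At a kink $T'(0)>0$, so $K$ has no gap with both end points near $0$. After reducing $r$, we thus have $U=T(0)$ on one side of $0$, and $U=T$ with $T'>0$ on the other. The normal derivative of $u$ jumps across $\Gamma$.

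**Lemma 3.4.** *Up to an additive constant, $u$ is a finite sum of Lipschitz functions $u_j$ with $X(u_j)=0$ and the following form. In a tube $\mathcal N_j$ we have $u_j=U_j(\sigma_j)$, and $u_j$ is locally constant outside $\mathcal N_j$. The derivative $U_j'$ is nonnegative, has bounded variation, and has compact support in the set $K_j$ of that tube.*

*Proof.* Cover $\Sigma$ by finitely many half tubes $\{|\sigma_j|<r_j/2\}$. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi>0$ on $[-\frac12,\frac12]$. Put $\chi_j=\chi(\sigma_j/r_j)$ in $\mathcal N_j$ and $\chi_j=0$ elsewhere. The functions $\theta_j=\chi_j/\sum_i\chi_i$ are Lipschitz on $\Sigma$. By Lemma 3.3(b), they are constant on each level curve. Hence $\theta_j=\Theta_j(\sigma_j)$ on $\Sigma\cap\mathcal N_j$ for some Lipschitz function $\Theta_j$.

Let $U_j$ be a primitive of $\Theta_jU'$, where $U$ is the profile of $u$ in $\mathcal N_j$. The central curve of the tube separates $\bar\Omega$, so $U_j(\sigma_j)$ extends to a Lipschitz function $u_j$ by a constant on each side. Almost everywhere, $\nabla u_j=\theta_j\nabla u$ on $\Sigma$ and $\nabla u_j=\nabla u=0$ off $\Sigma$. Thus $\sum_j\nabla u_j=\nabla u$. Finally, $X(u)=0$ means that $p\cdot\nabla u=|\nabla u|$ almost everywhere, which gives $X(u_j)=0$. □

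## 4 Approximation Analysis

### 4.1 Upper Bound

We smooth the profiles $U_j$ and then interpolate. A plain convolution would leave a weak error of order $\varepsilon^2$. The next lemma reduces it to $\varepsilon^3$ while preserving monotonicity, as needed for (1.6).

**Lemma 4.1.** *Let $a=U'\not\equiv0$ be a nonnegative function of bounded variation on $\mathbb R$ with compact support $S$, and put $d(s)=\operatorname{dist}(s,S)$. For $0<\varepsilon\le1$ there are smooth functions $V$ and $m_0,m_1>0$ with $|m_i'|\le m_i/\varepsilon$ and*
$$m_0+\varepsilon m_1\lesssim e^{-d/\varepsilon},\qquad \int_{\mathbb R}(1+d/\varepsilon)(m_0+m_1)\,ds\lesssim1, \tag{4.1}$$
$$V'\asymp m_0,\qquad |V^{(i+1)}|\lesssim\varepsilon^{-i}\min\{m_0,\varepsilon m_1\}\quad(1\le i\le k), \tag{4.2}$$
$$|V-U|\lesssim\varepsilon^2m_1,\qquad V-U=H'\ \text{ with }\ \|H\|_{L^1(\mathbb R)}\lesssim\varepsilon^3 . \tag{4.3}$$

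*Proof.* Let $\rho(s)=1/(\pi\cosh s)$ and $\rho_\varepsilon(s)=\varepsilon^{-1}\rho(s/\varepsilon)$. Then $|\rho'|\le\rho$ and $|\rho^{(i)}|\lesssim\rho$. Put
$$m_0=\rho_\varepsilon*a,\qquad m_1=\rho_\varepsilon*|a'| .$$
These functions satisfy (4.1) and $|m_i'|\le m_i/\varepsilon$. For $i\ge1$,
$$|m_0^{(i)}|\lesssim\varepsilon^{-i}\min\{m_0,\varepsilon m_1\},\qquad |m_1^{(i)}|\lesssim\varepsilon^{-i}m_1 . \tag{4.4}$$
The function $\tilde\rho(s)=\int_{|s|}^\infty(y-|s|)\rho(y)\,dy$ satisfies $0\le\tilde\rho\lesssim\rho$, and $\tilde\rho''$ is $\rho$ minus the Dirac mass at $0$. Hence
$$\rho_\varepsilon*U-U=\varepsilon^2(\tilde\rho_\varepsilon*a)' .$$
Let $c_\rho=\int\tilde\rho$. Choose a smooth $Z:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $M\ge1$ define
$$\zeta=Z\Big(\frac1M\log\frac{\varepsilon m_1}{m_0}\Big),\qquad b=\zeta m_0,\qquad V=\rho_\varepsilon*U-c_\rho\varepsilon^2b' .$$
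By (4.4), $|\zeta^{(i)}|\lesssim M^{-1}\varepsilon^{-i}$ for $i\ge1$. On the support of $\zeta$ we have $\varepsilon m_1\le e^{-M}m_0$. Therefore $\varepsilon^2|b''|\le c(M^{-1}+e^{-M})m_0$, with $c$ independent of $M$. Fix $M$ so large that $c_\rho\varepsilon^2|b''|\le m_0/2$. Then $V'\asymp m_0$.

On the support of $1-\zeta$ we have $m_0\le e^{2M}\varepsilon m_1$. Consequently,
$$|m_0-b|\lesssim\varepsilon m_1,\qquad |b^{(i)}|\lesssim\varepsilon^{-i}\min\{m_0,\varepsilon m_1\}\quad(i\ge1).$$
This proves (4.2) and the first part of (4.3). For the second part, take $H=\varepsilon^2(\tilde\rho_\varepsilon*a-c_\rho b)$. Each of $\tilde\rho_\varepsilon*a-c_\rho a$, $a-m_0$ and $m_0-b$ has $L^1$ norm $O(\varepsilon)$, because $a$ has bounded variation. □

**Theorem 4.1** (Upper bound). *There is $v_h\in\mathcal S^k(\mathcal T_h)$ such that*
$$X(v_h)+\|v_h-u\|_2^2\lesssim\varepsilon_h^3,\qquad |(v_h-u,\varphi)|\lesssim\varepsilon_h^3\|\varphi\|_{C^1(\bar\Omega)}\quad\text{for all }\varphi\in C^1(\bar\Omega).$$

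*Proof.* Since $X$ is subadditive, it suffices to approximate each nonconstant summand $u_j$ of Lemma 3.4. We omit the index $j$ from the quantities of its tube. Apply Lemma 4.1 to $U_j$ with $\varepsilon=\varepsilon_h$. Choose $d_0>0$ and $\chi\in C_c^\infty(-r,r)$ with $\chi=1$ on $\{d\le2d_0\}$. Set
$$v=u_j+\big(\chi(V-U_j)\big)(\sigma)\in C^{k+1}(\bar\Omega),$$
where the second term is zero outside $\mathcal N$. Let $v_h$ be the Lagrange interpolant of $v$. For small $h$, the function $v_h-u_j$ has compact support in $\mathcal N$.

On triangles that do not meet $\{d(\sigma)\le d_0\}$, the functions $v-u_j$, $v_h-u_j$ and $\nabla v_h$ are exponentially small in $1/\varepsilon$, by (4.1)–(4.3). Their contributions are $O(\varepsilon^3)$ in all estimates below.

On each remaining triangle we have $v=V(\sigma)$. Since $h\le\varepsilon$, the functions $m_i=m_i(\sigma)$ vary there by a bounded factor. The chain rule and (4.2) give
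$$|D^{k+1}v|\lesssim m_0+\varepsilon^{-k}\min\{m_0,\varepsilon m_1\}.$$
The standard interpolation estimates and $h^k=\varepsilon^{k+1}$ then yield
$$|\nabla(v_h-v)|\lesssim\varepsilon^2m_0+\varepsilon\min\{m_0,\varepsilon m_1\},\qquad |v_h-v|\lesssim\varepsilon^3(m_0+m_1). \tag{4.5}$$
Together with (4.1) and (4.3), this gives
$$|v_h-u_j|\lesssim\varepsilon^2(m_0+m_1)\lesssim\varepsilon . \tag{4.6}$$
Multiplying the two bounds in (4.6) and integrating, we obtain $\|v_h-u_j\|_2^2\lesssim\varepsilon^3$.

Next, let $\Phi(s)=\int_{\Gamma_s}\varphi/|\nabla\sigma|$, so that $\|\Phi\|_{C^1}\lesssim\|\varphi\|_{C^1}$. By the coarea formula,
$$(v-u_j,\varphi)=\int H'\chi\Phi\,ds=-\int H(\chi\Phi)'\,ds .$$
The weak estimate follows from (4.3) and the second part of (4.5).

It remains to bound the excess. We use $X(u_j)=0$ and $|\nabla u_j|=P\cdot\nabla u_j$, and integrate by parts with Lemma 3.3(a). This gives
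$$X(v_h)=\int_{\mathcal N}\big(|\nabla v_h|-P\cdot\nabla v_h\big)\,dx-\frac1\lambda\int_{\mathcal N}\big(T(\sigma)-u\big)(v_h-u_j)\,dx .$$
Since $T=U$ on $K\supset\operatorname{supp}U_j'$, we have $|T(\sigma)-u|\lesssim d(\sigma)$. The second integral is thus $O(\varepsilon^3)$ by (4.1) and (4.6). For the first we use the elementary inequality
$$|\xi|-P\cdot\xi\le\frac{|\xi-\varrho P|^2}{2\varrho},\qquad \xi\in\mathbb R^2,\ \varrho>0 .$$
With $\varrho=V'(\sigma)|\nabla\sigma|\asymp m_0$ we have $\varrho P=\nabla v$. By (4.5), the integrand is at most $c(\varepsilon^4m_0+\varepsilon^3m_1)$. Hence $X(v_h)\lesssim\varepsilon^3$. □

**Remark 4.1.** With $\varepsilon=h$, the same construction gives $|v_h-u_j|\lesssim h^2(m_0+m_1)$ in place of (4.6). The error of best $L^2$ approximation of $u$ is therefore $O(h^{3/2})$.

### 4.2 Lower Bound

We first show that a function with small excess varies little along the curves $\Gamma_s$ near a kink. No regularity of the dual field $p$ is used. Write $\mathcal N_\varepsilon=\{|\sigma|<\varepsilon\}$, and let $P^\perp$ be the rotation of $P$ by a right angle.

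**Lemma 4.2.** *Let $\Gamma$ be a kink and $\varepsilon$ sufficiently small. If $v$ is Lipschitz, $\|v-u\|_2^2\le\varepsilon^3$ and $X(v)\le\varepsilon$, then*
$$\int_{\mathcal N_{2\varepsilon}}|\nabla v|\,dx\lesssim\varepsilon,\qquad \int_{\mathcal N_\varepsilon}|P^\perp\cdot\nabla v|\,dx\lesssim\big(\varepsilon X(v)\big)^{1/2}+\varepsilon^2 .$$

*Proof.* The Cauchy–Schwarz inequality gives $\|v-u\|_{L^1(\mathcal N_{3\varepsilon})}\lesssim\varepsilon^2$. For $i=1,2$, let $\chi_i=\chi_i(\sigma)\in[0,1]$ equal $1$ on $\mathcal N_{i\varepsilon}$ and $0$ outside $\mathcal N_{(i+1)\varepsilon}$, with $|\chi_i'|\le1/\varepsilon$. Testing (2.1) with $\chi_2(v-u)$ gives
$$\int\chi_2|\nabla v|\le X(v)+\int\chi_2\,p\cdot\nabla u+\int\chi_2\,p\cdot\nabla(v-u)\lesssim\varepsilon+\varepsilon^{-1}\|v-u\|_{L^1(\mathcal N_{3\varepsilon})}\lesssim\varepsilon .$$
This is the first estimate.

Put $q=P-p$. Then $q\cdot P\ge0$. On the side of $\Gamma$ where $U'>0$, the identity $p\cdot\nabla u=|\nabla u|$ forces $q=0$. Hence $q\cdot\nabla u=0$ almost everywhere in $\mathcal N$. By (2.1) and Lemma 3.3(a),
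$$\lambda\int q\cdot\nabla\varphi\,dx=-\int(T-U)(\sigma)\,\varphi\,dx \tag{4.7}$$
for Lipschitz $\varphi$ with compact support in $\mathcal N$. Here $|(T-U)(s)|\lesssim|s|$. Taking functions of $\sigma$ for $\varphi$ shows that $\omega(s):=\int_{\Gamma_s}q\cdot P$ has a weak derivative of size $O(|s|)$. As $\omega$ vanishes on one side of $0$,
$$0\le\omega(s)\lesssim s^2\qquad\text{for almost every }s. \tag{4.8}$$

Let
$$Y=\int\chi_1^2\big(|\nabla v|-P\cdot\nabla v\big)\,dx,\qquad B=\int\chi_1|P^\perp\cdot\nabla v|\,dx .$$
Using (4.7) with $\varphi=\chi_1^2(v-u)$, we obtain
$$\begin{aligned}
Y&\le X(v)-\int\chi_1^2\,q\cdot\nabla(v-u)\,dx\\
&=X(v)+\frac1\lambda\int(T-U)(\sigma)\chi_1^2(v-u)\,dx+2\int\chi_1\chi_1'|\nabla\sigma|(q\cdot P)(v-u)\,dx .
\end{aligned}$$
The first integral in the last line is $O(\varepsilon^3)$. Since $u$ is constant on $\Gamma_s$, for almost every $s$ we have
$$\sup_{\Gamma_s}|v-u|\lesssim\int_{\Gamma_s}\big(|v-u|+|P^\perp\cdot\nabla v|\big).$$
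The coarea formula, $q\cdot P\ge0$ and (4.8) then bound the second integral by $c(\varepsilon^3+\varepsilon B)$.

Finally, $|P^\perp\cdot\xi|^2\le2|\xi|(|\xi|-P\cdot\xi)$ for every $\xi$. Therefore
$$B^2\le2Y\int_{\mathcal N_{2\varepsilon}}|\nabla v|\,dx\lesssim\varepsilon X(v)+\varepsilon^4+\varepsilon^2B,$$
which implies the second estimate. □

The next lemma shows that a finite element function with little variation in a direction transversal to the edges is close to a single polynomial.

**Lemma 4.3.** *Let the meshes be quasi-uniform. In Cartesian coordinates $(x,y)$, let $Q=(-\ell,\ell)^2$ with $\ell\ge h$ and $2Q\subset\Omega$. Suppose that every edge meeting $Q$ makes an angle of at least $\vartheta>0$ with the $x$-axis. For each $v_h\in\mathcal S^k(\mathcal T_h)$ there is a polynomial $\pi(y)$ of degree at most $k$ such that*
$$\|v_h-\pi\|_{L^1(Q)}\le c\,\ell(\ell/h)^k\|\partial_xv_h\|_{L^1(2Q)} .$$
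*The constant depends only on $k$, $\vartheta$ and the mesh constants.*

*Proof.* Put $B=\|\partial_xv_h\|_{L^1(2Q)}$, and $b_\tau=\|\partial_xv_h\|_{L^1(\tau)}$ for a triangle $\tau$. Let $\pi_\tau(y)$ be obtained from the polynomial $v_h|_\tau$ by freezing $x$ at the barycenter. An inverse estimate gives
$$\|v_h-\pi_\tau\|_{L^\infty(\tau)}\lesssim b_\tau/h .$$
Suppose that $\tau$ and $\tau'$ share an edge meeting $Q$. Its projection on the $y$-axis is an interval of length at least $ch$. By continuity of $v_h$, we have $|\pi_\tau-\pi_{\tau'}|\lesssim(b_\tau+b_{\tau'})/h$ on this interval. Polynomial extrapolation yields
$$\max_{|y|\le\ell}|\pi_\tau-\pi_{\tau'}|\lesssim(\ell/h)^k(b_\tau+b_{\tau'})/h .$$

By averaging over $x_0\in(-\ell,\ell)$, choose a line $x=x_0$ containing no mesh vertex such that the triangles it meets in $Q$ satisfy $\sum b_\tau\le hB/\ell$. Consecutive triangles along this line share an edge. Let $\pi$ be the polynomial of the first one. Summing the preceding estimates gives
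$$|v_h(x_0,y)-\pi(y)|\lesssim(\ell/h)^kB/\ell,\qquad |y|<\ell .$$
The assertion follows, because $\int_Q|v_h(x,y)-v_h(x_0,y)|\,dx\,dy\le2\ell B$. □

We call the meshes *transversal* to $\Gamma$ if there are $z\in\Gamma\cap\Omega$, a neighborhood of $z$ and $\vartheta>0$, all independent of $h$, such that every edge meeting this neighborhood makes an angle of at least $2\vartheta$ with the tangent of $\Gamma$ at $z$.

**Theorem 4.2** (Lower bound). *Let $u$ have a kink $\Gamma$, and let the meshes be quasi-uniform and transversal to $\Gamma$. For every $C_0>0$ there are $c_0,h_0>0$ such that, for $h\le h_0$ and $v_h\in\mathcal S^k(\mathcal T_h)$,*
$$X(v_h)\le C_0\varepsilon_h^3\quad\Longrightarrow\quad\|v_h-u\|_2^2\ge c_0\varepsilon_h^3 .$$

*Proof.* Let $\eta\in(0,1)$ and $\varepsilon=\eta\varepsilon_h$. Suppose that
$$X(v_h)\le C_0\varepsilon_h^3=C_0\eta^{-3}\varepsilon^3,\qquad \|v_h-u\|_2^2\le\eta^2\varepsilon^3 .$$
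We take $h$ small in terms of $\eta$ and $C_0$, so that Lemma 4.2 applies. The constants below do not depend on $\eta$.

Choose at least $c/\varepsilon$ points $z_i\in\Gamma$ near $z$, and squares $Q_i$ centered at them with half side $\ell\asymp\varepsilon$, such that the doubled squares are disjoint and lie in $\mathcal N_\varepsilon\cap\Omega$. The local $x$-axis of $Q_i$ is tangent to $\Gamma$ at $z_i$, and the $y$-axis points along $P(z_i)$. Since $h/\varepsilon\to0$, Lemma 4.3 applies in each square.

In $Q_i$ we have $\sigma=|\nabla\sigma(z_i)|y+O(\varepsilon^2)$. Up to an affine function of $y$ and an error $O(\varepsilon^2)$, the function $u$ therefore equals
$$\pm T'(0)|\nabla\sigma(z_i)|\max\{y,0\}.$$
By scaling, its $L^1(Q_i)$ distance from the polynomials in $y$ of degree at most $k$ is at least $c\varepsilon^3$. Moreover, in $2Q_i$,
$$|\partial_xv_h|\le|P^\perp\cdot\nabla v_h|+c\varepsilon|\nabla v_h| .$$
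Summing over the squares and using Lemmas 4.2 and 4.3, we get
$$\varepsilon^2\lesssim\|v_h-u\|_{L^1(\mathcal N_\varepsilon)}+\varepsilon(\varepsilon/h)^k\Big(\big(\varepsilon X(v_h)\big)^{1/2}+\varepsilon^2\Big).$$
The first term on the right is $O(\eta\varepsilon^2)$, and $\varepsilon(\varepsilon/h)^k=\eta^{k+1}$. Hence
$$1\lesssim\eta+C_0^{1/2}\eta^{k-1/2}+\eta^{k+1}.$$
This is false for sufficiently small $\eta$. The assertion follows with $c_0=\eta^5$. □

## 5 Error Analysis

Throughout this section, $\Omega$ is a convex polygon, the meshes are shape-regular, and (1.3) holds. For the function $v_h$ of Theorem 4.1, the boundedness of $A^*:L^2(\Omega)\to C^1(\bar\Omega)$ gives
$$\|A(v_h-u)\|_2=\sup_{\|y\|_2=1}(v_h-u,A^*y)\lesssim\varepsilon_h^3 . \tag{5.1}$$

### 5.1 Discretization Error of (1.2)

**Theorem 5.1.** *Let $\alpha,\beta>0$ and $g\in L^2(\Omega)$. Then*
$$\frac\beta2\|u_h^*-u^*\|_2^2\le E(u_h^*)-E(u^*)\lesssim h^{\frac{3k}{k+1}} .$$
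*If $u^*$ has a kink and the meshes are quasi-uniform and transversal to it, then*
$$\|u_h^*-u^*\|_2\asymp h^{\frac{3k}{2k+2}},\qquad E(u_h^*)-E(u^*)\asymp h^{\frac{3k}{k+1}} . \tag{5.2}$$
*The constants may depend on $A$, $g$, $\alpha$ and $\beta$.*

*Proof.* By Lemma 2.1, $u^*=R_\lambda(f)$ with $\lambda=\alpha/\beta$ and $f=A^*\Psi^{-1}(g)\in C^{k+1}(\bar\Omega)$. Moreover,
$$E(v)-E(u^*)=\tfrac12\|A(v-u^*)\|_2^2+\alpha X(v)+\tfrac\beta2\|v-u^*\|_2^2 .$$
The upper bound follows from $E(u_h^*)\le E(v_h)$, Theorem 4.1 and (5.1). It also gives $X(u_h^*)\lesssim\varepsilon_h^3$, so Theorem 4.2 yields the lower bounds. □

**Remark 5.1.** By (2.2), the same conclusions hold for the denoising functional $J$ with data in $C^{k+1}(\bar\Omega)$. Comparing (5.2) with Remark 4.1 shows that, in the presence of such a kink, $u_h^*$ fails to be quasi-optimal in $L^2$ for every degree $k$.

### 5.2 Sharpness for Generic Data

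We call the meshes *uniformly refined* if they arise from an arbitrary initial triangulation by repeatedly joining the edge midpoints of every triangle. Such meshes are quasi-uniform and have finitely many edge directions. They are therefore transversal to every curved kink.

**Theorem 5.2.** *Let $\alpha,\beta>0$, and assume that $Rg(A^*)$ is dense in $C(\bar\Omega)$. The set of $g\in L^2(\Omega)$ with nonconstant $u^*$ is open and nonempty. It has an open and dense subset on which $u^*$ has a curved kink. For these data, (5.2) holds on every family of uniformly refined meshes.*

*Proof.* Put $\lambda=\alpha/\beta$ and $u_w=R_\lambda(A^*w)$. Since $\Psi$ is a homeomorphism, we may work with $w$ in place of $g$. The set $W$ of all $w$ with nonconstant $u_w$ is open. If $u_w$ is constant, then $X(A^*w)\ge0$ bounds the variance of $A^*w$ by a fixed multiple of its total variation. This fails for large multiples of any $w$ with nonconstant $A^*w$, so $W\ne\emptyset$.

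*Step 1: a formula for the maximum.* Let $M(w)=\max u_w$ and $F_w=\{u_w=M(w)\}$. For $|F|>0$ define
$$b_F=\frac{A1_F}{|F|},\qquad Q_w(F)=(b_F,w)-\lambda\frac{\operatorname{Per}(F;\Omega)}{|F|}.$$
Then $G_{M(w)}(F)=|F|\big(M(w)-Q_w(F)\big)$. By Theorem 2.1, both $\emptyset$ and $F_w$ minimize $G_{M(w)}$.

For $t<M(w)$, the set $F=\{u_w>t\}$ has positive measure and satisfies $\operatorname{Per}(F;\Omega)\le\Lambda|F|$. The relative isoperimetric inequality bounds $|F|$ from below. As in [17], letting $t\uparrow M(w)$ gives $|F_w|\ge c>0$, locally uniformly in $w$. Hence
$$M(w)=\max_FQ_w(F)=Q_w(F_w).$$
In particular, $|M(w)-M(w')|\le\|A^*(w-w')\|_\infty$. Since $A^*$ is compact into $C(\bar\Omega)$, the function $M$ is Lipschitz and weakly sequentially continuous.

*Step 2: kinks occur densely.* Let $w_0\in W$ and $\xi>0$. The function $M(w)-\xi\|w-w_0\|_2^2$ has a maximizer $w_1$, and $\|w_1-w_0\|_2\le c/\xi$. Thus $w_1\in W$ for large $\xi$. For all $F$ and all $y\in L^2(\Omega)$,
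$$Q_{w_1}(F)+\big(b_F-2\xi(w_1-w_0),y\big)-\xi\|y\|_2^2\le M(w_1).$$
Maximize over $y$. For $F=F_1:=F_{w_1}$ this gives $b_{F_1}=2\xi(w_1-w_0)$. For general $F$ it then gives
$$M(w_1)-Q_{w_1}(F)\ge\frac1{4\xi}\|b_F-b_{F_1}\|_2^2 . \tag{5.3}$$

Let $\Gamma$ be a component of $\partial F_1$. In its tube, put $F^s=F_1\setminus\{0<\sigma<s\}$ for small $s>0$. Lemma 3.3(a) and the divergence theorem give
$$G_{M(w_1)}(F^s)=\int_{\{0<\sigma<s\}}\big(T(\sigma)-T(0)\big)\,dx . \tag{5.4}$$
As $s\downarrow0$, the functions $s^{-1}\big(1_{F^s}/|F^s|-1_{F_1}/|F_1|\big)$ converge weakly to a measure with a nonzero singular part on $\Gamma$. By density, this measure does not annihilate $Rg(A^*)$. Therefore $\|b_{F^s}-b_{F_1}\|_2\ge cs$ for small $s$.

By (5.3), the quantity (5.4) is at least $cs^2$, which forces $T'(0)>0$. Since $u_{w_1}$ is constant on $F_1$, the curve $\Gamma$ is a kink.

*Step 3: this kink persists.* Let $w^{(n)}\to w_1$. A subsequence of the sets $F_{w^{(n)}}$ converges in $L^1$ to a set $F$ of positive measure. Lower semicontinuity of the perimeter gives $Q_{w_1}(F)=M(w_1)$, so $b_F=b_{F_1}$ by (5.3). The density assumption makes $A$ injective, and hence $F=F_1$. Thus the whole sequence converges to $F_1$.

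By Lemma 3.1, components $\Gamma^{(n)}$ of $\partial F_{w^{(n)}}$ converge to $\Gamma$ in $C^1$. By (3.1) and the convergence of $A^*w^{(n)}$ in $C^1(\bar\Omega)$, the coefficients in (3.2) converge uniformly. Hence $\mu(\Gamma^{(n)})\to\mu(\Gamma)>0$. So $u_w$ has a kink for all $w$ near $w_1$.

*Step 4: straight level curves are exceptional.* A straight level curve is a chord orthogonal to two parallel sides, and $A^*w$ is constant on it by (3.1). Together with their limiting positions, such chords form finitely many compact one-parameter families of translates $C_s$. Choose three distinct points $x_0(s),x_1(s),x_2(s)$ moving with $C_s$, and define
$$\mathcal L_s(w)=\big(A^*w(x_i(s))-A^*w(x_0(s))\big)_{i=1,2}\in\mathbb R^2 .$$
By density, each $\mathcal L_{s_0}$ is onto. There is thus a two-dimensional subspace $\Pi$ on which $\mathcal L_s$ is invertible for all $s$ in a compact neighborhood $I$ of $s_0$.

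The set $\{w:\mathcal L_s(w)=0\text{ for some }s\in I\}$ is closed. It meets every translate of $\Pi$ in the image of a $C^1$ curve, so it has empty interior. Finitely many such sets contain all $w$ for which $u_w$ has a straight level curve. Removing them from the open and dense subset of $W$ found in Steps 2 and 3 completes the proof. □

**Remark 5.2.** The Gaussian operator on the unit square tested in [20] satisfies the hypotheses for every $k$. Indeed, if a measure on $\bar\Omega$ annihilates $Rg(A^*)$, its convolution with the Gaussian vanishes in $\Omega$. By analyticity the convolution vanishes in $\mathbb R^2$, and the Fourier transform shows that the measure is zero.

### 5.3 Regularization, Perturbation and Iteration Errors

We now let $\alpha$ and $\beta$ tend to zero with a fixed ratio $\lambda$. In subdifferential form, the source condition of [14, 20] on the exact solution $u^\dagger$ reads
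$$A^*w-u^\dagger\in\lambda\,\partial\|D\cdot\|(u^\dagger)\qquad\text{for some }w\in L^2(\Omega). \tag{5.5}$$
It is equivalent to $u^\dagger=R_\lambda(A^*w)$. Under (1.3) it forces $u^\dagger$ to be Lipschitz, so this subsection does not cover discontinuous exact solutions.

**Theorem 5.3.** *Let (5.5) hold, $\|g-Au^\dagger\|_2\le\delta$, $\beta>0$ and $\alpha=\lambda\beta$. Then*
$$\|u_h^*-u^\dagger\|_2^2\le c\,\frac{\big(\delta+\beta+h^{3k/(k+1)}\big)^2}{\beta},$$
*where $c$ is independent of $g$, $\delta$, $\beta$ and $h$. In particular, the choice $\beta=\delta+h^{3k/(k+1)}$ gives*
$$\|u_h^*-u^\dagger\|_2\le c\big(\delta^{1/2}+h^{\frac{3k}{2k+2}}\big). \tag{5.6}$$
*Suppose in addition that $u^\dagger$ has a kink, that the meshes are quasi-uniform and transversal to it, and that $\delta\le h^{3k/(k+1)}$. Then, for this choice of $\beta$, we have $\|u_h^*-u^\dagger\|_2\asymp h^{3k/(2k+2)}$.*

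*Proof.* Apply Theorem 4.1 with the fixed function $f=A^*w$, so that $u=u^\dagger$. By (2.3), (5.1) and $E(u_h^*)\le E(v_h)$,
$$\lambda X(u_h^*)+\tfrac12\|u_h^*-u^\dagger\|_2^2\le\frac{\big(c\varepsilon_h^3+\delta+\beta\|w\|_2\big)^2}{2\beta}+c\varepsilon_h^3 .$$
Since $\varepsilon_h^3\le(\beta+\varepsilon_h^3)^2/\beta$, the upper bounds follow. If $\delta\le\varepsilon_h^3$ and $\beta=\delta+\varepsilon_h^3$, the same inequality gives $X(u_h^*)\lesssim\varepsilon_h^3$. Theorem 4.2 then gives the lower bound. □

Finally, we add the iteration error for $k=1$ on quasi-uniform meshes. Let $u_h^N$ be the $N$-th iterate of Algorithm 1 in [20], started from zero primal and dual variables. Fix its initial step $\tau_0>0$ with $3\|A\|^2\tau_0<1$, and choose the dual step as in [20, Theorem 5.5] with a fixed ratio parameter. As the dual variable is bounded by one, that theorem gives
$$\|u_h^N-u_h^*\|_2^2\le c\,\tau_N^2\big(\|u_h^*\|_2^2+\alpha^2h^{-2}\big),\qquad \tau_{n+1}=\frac{\tau_n}{\sqrt{1+2\beta\tau_n}} . \tag{5.7}$$

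**Corollary 5.1.** *In this setting, let (5.5) hold, $\|g-Au^\dagger\|_2\le\delta$, $\beta=\delta+h^{3/2}\le1$ and $\alpha=\lambda\beta$. Then*
$$\|u_h^N-u^\dagger\|_2^2\le c\Big(\delta+h^{3/2}+\frac1{\beta^2N^2}+\frac1{h^2N^2}\Big),$$
*with $c$ independent of $g$, $\delta$, $h$ and $N$. In particular, $h\asymp\delta^{2/3}$ and $N\asymp\delta^{-3/2}$ give $\|u_h^N-u^\dagger\|_2=O(\delta^{1/2})$.*

*Proof.* We have
$$\frac1{\tau_{n+1}}-\frac1{\tau_n}=\frac{2\beta}{1+\sqrt{1+2\beta\tau_n}}\ge c\beta,$$
so $\tau_N\le c/(\beta N)$. By (5.6), $\|u_h^*\|_2$ is bounded. Now combine (5.6) and (5.7). □

For comparison, the estimate of [20, Theorem 5.6] with $\gamma=1$ reaches this accuracy for $h\asymp\delta^4$ and $N\asymp\delta^{-9/2}$.

## 6 Conclusions

For the $L^2$-TV model with a $C^{k+1}$ kernel on a convex polygon, continuous finite elements of degree $k$ converge in $L^2$ with order $h^{3k/(2k+2)}$ for every datum and all fixed positive regularization parameters. The order is limited by the kinks at the edges of plateaus. For the Gaussian kernel and uniformly refined meshes, it is exact for generic data with nonconstant solution. Under the source condition, piecewise affine elements with $h\asymp\delta^{2/3}$ retain the rate $\delta^{1/2}$ of the continuous model. Nonconvex domains, and lower bounds on meshes aligned with the kinks, are not covered by this analysis.
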